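# Merging Colliding Augmenting Paths, with an $O(\sqrt n)$ Bound on the Expected Number of Synchronizations for a Class of Random Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas, Miller, Pekny and Toth showed how to recalculate the dual variables of an assignment problem after simultaneous augmentation along pairwise disjoint shortest paths. Their theorem is strengthened in two ways. First, the disjointness hypothesis is removed. Given common initial column variables and a fixed rule for breaking ties, partial assignments obtained by any number of overlapping augmentations can be merged in closed form without losing an assigned column. Second, the number of paths that can be used together is bounded from below for random costs. The costs must be independent and satisfy a hazard rate condition, which holds, for instance, if each row is sampled from its own continuous uniform, exponential or normal distribution. For these distributions an $n\times n$ problem is solved exactly with $O(\sqrt n)$ expected synchronization rounds and at most $12n$ expected shortest path searches, whatever the range of the costs.

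Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization—*linear programming*; G.2.2 [**Discrete Mathematics**]: Graph Theory—*graph algorithms*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Assignment, parallel algorithms, probabilistic analysis, random spanning forests, shortest augmenting paths

## 1. *Introduction*

In the assignment problem, $n$ rows are to be paired with $n$ columns at least total cost. Let $G=(S\cup T,A)$ be a bipartite graph with row set $S$, column set $T$, $|S|=|T|=n$, and real arc costs $c_{ij}$. We assume that $G$ has a perfect matching, and seek one of minimum cost. The dual linear program is to maximize $\sum_i u_i+\sum_j v_j$ subject to

$$u_i+v_j\le c_{ij},\qquad (i,j)\in A. \tag{1}$$

An arc is *tight* if its reduced cost $\bar c_{ij}:=c_{ij}-u_i-v_j$ is zero. A *state* is a triple $(M,u,v)$ in which $(u,v)$ satisfies (1) and $M$ is a matching of tight arcs. By duality, $M$ is then a minimum-cost perfect matching of the nodes it covers. The shortest augmenting path method [7, 14] passes from state to state, adding one pair at a time.

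Balas, Miller, Pekny and Toth [1] parallelized this method by searching from several unassigned rows at once. Their Theorem 1 says that if the paths found are pairwise disjoint, all of them may be used, each dual variable receiving the largest change proposed for it. Colliding paths are discarded. The theorem gives no estimate of how many paths survive, and so no bound below $n$ on the number of synchronizations.

Bertsekas and Castañón [3] extended the method to searches based on outdated information, whose results are merged subject to compatibility conditions. Sublinear bounds have come from other methods. For integer costs of magnitude at most $C$, the scaling algorithm of Gabow and Tarjan [8] uses $O(\sqrt n\log(nC))$ augmentation phases, and that of Goldberg, Plotkin and Vaidya [9] takes parallel time $n^{2/3}$ up to logarithmic factors in $n$ and $C$. Algebraic methods achieve polylogarithmic time for polynomially bounded integer costs ([12]; see also [4]). We know of no earlier sublinear bound on the number of synchronizations of the method of [1] on random square matrices.

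We prove the following.

- **Merging.** States computed independently can be merged by a closed formula for both the dual variables and the assignment. They need only descend from the same empty state under a fixed tie-breaking rule. Every column assigned in any of them remains assigned (Theorem 1). The theorem of [1], ties included, is a special case of Corollary 1.
- **Collisions.** Let the costs be independent and satisfy condition (H) of Section 3 with constant $\varphi$. Continuous uniform, exponential and normal costs have $\varphi=1$. If $k$ columns are unassigned, and the assigned and searching rows are chosen independently of the costs, then the expected number of losses among $m$ searches is at most $\varphi^2m^2n/(2k^2)$. A tail bound also holds (Theorem 2).
- **Synchronizations.** Under (H), a simple schedule finds an optimal assignment in $O(\varphi\sqrt n)$ expected rounds. All but $\varepsilon n$ rows are assigned within $O(\varphi^2\varepsilon^{-1}\log^2 n)$ expected rounds (Theorem 3).

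The proof of Theorem 1 adapts to partial assignments the lattice arguments of Shapley and Shubik [13], of Demange and Gale [5], and of Conway for stable marriages (see [10]). Conditioning a random linear program on its optimal basis goes back at least to Dyer, Frieze and McDiarmid [6]. The description of the tight arcs, given the dual variables, as a random spanning tree appears for the square problem in Bell and Frieze [2] and, with an exact density, in Mordant [11]. We derive a version with many roots and general distributions, and analyze it with Wilson's algorithm [15].

Our bounds count rounds and searches. They are not worst-case bounds, and they do not improve on the parallel time of the algebraic methods where those apply.

Section 2 recalls the sequential algorithm, and Section 3 describes the parallel and probabilistic models. Section 4 treats merging, Section 5 estimates collisions, and Section 6 bounds the number of rounds.

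## 2. *The Sequential Algorithm*

The algorithm starts from the empty matching, a vector $v^0$ of column variables, and $u_i=\min_j(c_{ij}-v^0_j)$. We call a state

- *normal* if $v\le v^0$, with equality on all unassigned columns;
- *strict* if no tight arc joins an assigned row to an unassigned column.

The initial state has both properties.

If $v^0=0$, the matching $M$ of a normal state is cheapest among all matchings $M'$ with the same set $X$ of assigned rows. Indeed,

$$c(M)=\sum_{i\in X}u_i+\sum_{j\in T}v_j\le\sum_{(i,j)\in M'}(u_i+v_j)\le c(M'). \tag{2}$$

A *search* from an unassigned row $s$ uses the reduced costs as arc lengths. Let $\lambda_j$ be the length of a shortest alternating path from $s$ to column $j$. Let $d$ be the least $\lambda_j$ over unassigned columns, and $P$ an augmenting path of that length. Writing $x^+=\max\{x,0\}$, the search sets

$$v'_j=v_j-(d-\lambda_j)^+,\qquad
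u'_i=\begin{cases}u_i+(d-\lambda_j)^+&\text{if }(i,j)\in M,\\ u_i+d&\text{if } i=s,\\ u_i&\text{otherwise.}\end{cases} \tag{3}$$

It is standard [7, 14] that $(u',v')$ satisfies (1) and makes every arc of $M\cup P$ tight. Thus $(M\oplus P,u',v')$ is a state, where $\oplus$ denotes symmetric difference.

For any dual vector that is tight on $M$, an augmenting path $P$ from $s$ to $t$ has length

$$c(P\setminus M)-c(P\cap M)-u_s-v_t. \tag{4}$$

Hence the shortest augmenting paths from $s$ depend only on $M$ and on the values of $v$ at unassigned columns.

A search is *unambiguous* if exactly one unassigned column has $\lambda_j=d$.

LEMMA 1. *A search preserves normality. An unambiguous search also preserves strictness.*

PROOF. Formula (3) never increases $v_j$, and leaves it unchanged on unassigned columns. This proves the first claim.

For the second, let $j$ remain unassigned, so that $\lambda_j>d$. The new reduced cost of $(s,j)$ is $\bar c_{sj}-d\ge\lambda_j-d>0$. Now let $(i,l)\in M$. If $\lambda_l\ge d$, the reduced cost of $(i,j)$ is unchanged. Otherwise it becomes $\bar c_{ij}+\lambda_l-d\ge\lambda_j-d>0$. □

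Ambiguity can always be avoided. Number the columns and replace $v^0_j$ by $v^0_j-j\delta$, where $\delta>0$ is sufficiently small or is treated symbolically. By (4), every search from a normal state is then unambiguous. This amounts to breaking ties in favor of the end column of least index.

## 3. *Parallelization: General Considerations*

A *round* consists of two phases. In the path finding phase, searches are run independently from distinct unassigned rows of the current state. In the updating phase, the processors synchronize and combine the results.

Some assumption on the costs is needed if rounds are to be productive. Suppose that $G$ is complete, $v^0=0$, and every row of $c$ is strictly increasing. By (2), a normal state with $t$ pairs assigns columns $1,\dots,t$. All searches then end in column $t+1$, and $n$ rounds are necessary.

In Sections 5 and 6, $G$ is complete, $v^0=0$, and the $c_{ij}$ are independent random variables with densities $f_{ij}$. Put $Q_{ij}(x):=\Pr(c_{ij}>x)$. We assume the following for some $\varphi\ge1$.

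**(H)** For each row $i$ there is a $b_i\le\infty$ such that, for every $j$, $Q_{ij}(x)>0$ exactly when $x<b_i$. The hazard rates $\rho_{ij}:=f_{ij}/Q_{ij}$ satisfy

$$\rho_{ij}(x)\le\varphi\,\rho_{ij'}(x')\qquad\text{for all } j,j'\in T \text{ and } x\le x'<b_i .$$

Condition (H) holds in each of these cases.

1. The entries of each row have a common distribution with nondecreasing hazard rate, such as a continuous uniform, exponential or normal one. Here $\varphi=1$. Different rows may have different distributions, on arbitrarily different scales.
2. The entries are exponential, and the rates within each row differ by a factor of at most $\varphi$.
3. The entries have arbitrary densities on $[0,1]$ with values between $\alpha>0$ and $\beta$. Here $\varphi=(\beta/\alpha)^2$, since $(1-x)\rho_{ij}(x)$ lies between $\alpha/\beta$ and $\beta/\alpha$ on $[0,1)$.

Discrete distributions, such as those in the experiments of [1], are not covered. Under (H), almost surely no nontrivial integer combination of the costs vanishes. Optimal matchings and shortest paths are therefore unique, and no tie-breaking is needed.

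## 4. *The Updating Phase*

In this section the graph and the costs are arbitrary. Let $(M_h,u^h,v^h)$, $h=1,\dots,m$, be states, and define

$$u^*_i:=\max_h u^h_i,\qquad v^*_j:=\min_h v^h_j. \tag{5}$$

THEOREM 1.

(a) *The vector $(u^*,v^*)$ satisfies (1). If $(i,j)$ is tight in state $h$ and $v^h_j=v^*_j$, then $(i,j)$ is tight for $(u^*,v^*)$ and $u^h_i=u^*_i$.*

(b) *Suppose that the states are strict, and normal for the same $v^0$. Let $B$ be the set of columns assigned in at least one of them. For $j\in B$, let $h(j)$ be the least $h$ such that $M_h$ assigns $j$ and $v^h_j=v^*_j$, and put*

$$M^*:=\{(i,j): j\in B,\ (i,j)\in M_{h(j)}\}.$$

*Then $(M^*,u^*,v^*)$ is a strict normal state whose set of assigned columns is $B$.*

PROOF. (a) Given an arc $(i,j)$, choose $g$ with $u^g_i=u^*_i$. Then $u^*_i+v^*_j\le u^g_i+v^g_j\le c_{ij}$. If $(i,j)$ is tight in state $h$ and $v^h_j=v^*_j$, then

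$$c_{ij}=u^h_i+v^*_j\le u^*_i+v^*_j\le c_{ij},$$

so equality holds throughout.

(b) We first check that $h(j)$ exists. If $v^*_j<v^0_j$, every state attaining the minimum assigns $j$, by normality. If $v^*_j=v^0_j$, all states attain the minimum, and one of them assigns $j$.

By (a), the arcs of $M^*$ are tight. Each column of $B$ lies on exactly one of them. Suppose that a row $i$ lies on two, $(i,j)$ and $(i,j')$. The indices $h:=h(j)$ and $h':=h(j')$ differ, because each $M_g$ is a matching. Say $h<h'$. By (a), $u^h_i=u^*_i$, and therefore

$$v^h_{j'}\le c_{ij'}-u^h_i=c_{ij'}-u^*_i=v^*_{j'}\le v^h_{j'}.$$

Thus $v^h_{j'}=v^*_{j'}$, and $(i,j')$ is tight in state $h$. Since $M_h$ assigns $i$, strictness implies that it assigns $j'$. This contradicts the minimality of $h'$. Hence $M^*$ is a matching.

Clearly $v^*\le v^0$, with equality outside $B$. Finally, let $(i,j)\in M^*$ and $j'\notin B$. Then $u^*_i=u^{h(j)}_i$ and $v^*_{j'}=v^{h(j)}_{j'}$. An arc $(i,j')$ therefore has the same reduced cost as in state $h(j)$, where it is positive. So the merged state is strict. □

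Strictness cannot be omitted: one row with two equally cheap columns gives two states whose assigned columns it cannot both cover.

By Lemma 1 and Theorem 1(b), searches with the tie-breaking rule and merges can be composed in any order. A processor may perform any number of augmentations on a private copy, and then merge with states of any age. No test for collisions is required.

When each processor performs a single search, more can be said, even in the presence of ties.

COROLLARY 1. *Let searches from distinct unassigned rows of any state $(M,u,v)$ produce paths $P_1,\dots,P_m$, not necessarily disjoint, and dual vectors $(u^h,v^h)$. Then every arc of $M\cup P_1\cup\dots\cup P_m$ is tight for (5). Consequently, augmenting along any pairwise disjoint subfamily of the paths gives a state with dual vector $(u^*,v^*)$.*

PROOF. An arc $(i,j)\in M$ is tight for every $h$, in particular for one attaining $v^*_j$. So it is tight for $(u^*,v^*)$ by Theorem 1(a).

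Now traverse $P_h$ backwards. We show that $v^h_j=v^*_j$ at each of its columns. This holds at the end column, whose variable no search changes. Suppose it holds at $j$, and let $(i,j)$ be the arc of $P_h\setminus M$ entering $j$. By Theorem 1(a), this arc is tight for $(u^*,v^*)$, and $u^*_i=u^h_i$. If $i$ is not the starting row, the preceding column $l$ has $(i,l)\in M$. This arc is tight for both dual vectors, so $v^*_l=c_{il}-u^*_i=v^h_l$. □

When all the paths are disjoint, (5) is formula (9) of [1], and Corollary 1 is Theorem 1 of that paper.

COROLLARY 2. *If the searches in Corollary 1 are unambiguous, paths with different end columns are disjoint. One may therefore augment along one arbitrarily chosen path for each distinct end column.*

PROOF. If $P_g$ and $P_h$ share a row, they share the column assigned to it. So suppose they share a column. Follow $P_g$ to the first shared column and continue along $P_h$. This augmenting path has length zero for $(u^*,v^*)$, as does $P_g$. Since $v^*=v$ on unassigned columns, (4) shows that the two also have equal length for $(u,v)$. Search $g$ is unambiguous, so their end columns coincide. □

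## 5. *The Augmenting Path Finding Phase*

From now on we assume (H). By Corollary 2, the gain of a round is the number of distinct end columns. To estimate it, we determine the joint distribution of the paths.

Fix disjoint sets of rows $X$ and $J$, independently of the costs, with $|X|=n-k$ and $|J|=m\ge1$. Let $M$ be the cheapest matching with row set $X$, let $M(i)$ be the column of $i\in X$, and let $F$ be the set of $k$ unassigned columns. For $i\in J$, references to $M(i)$ below are to be ignored.

Form a digraph on $X\cup J\cup F$ in which row $i$ has one arc for each column $j\ne M(i)$:

- if $j\in F$, the arc leads to $j$ and has length $c_{ij}$;
- if $j=M(i')$, it leads to $i'$ and has length $c_{ij}-c_{i'j}$.

All cycles have positive length, because $M$ is the unique optimum. Let $a_i$ be the distance from row $i$ to $F$, and $\sigma(i)$ the column labeling the first arc of the shortest path. The map $\sigma$ is a *forest*, by which we mean that following its arcs from any row leads to $F$. By (2) and (4), the forest path from $s\in J$ is the path found by a search from $s$ in any normal state with row set $X$.

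Set $\pi_j:=0$ for $j\in F$ and $\pi_{M(i)}:=a_i-c_{iM(i)}$ for $i\in X$. The latter is the change in cost when column $M(i)$ is vacated along the shortest path from $i$, so it is positive. The shortest path equations give, for $i\in X\cup J$,

$$c_{ij}\begin{cases}=a_i-\pi_j&\text{if } j\in\{M(i),\sigma(i)\},\\ >a_i-\pi_j&\text{otherwise.}\end{cases} \tag{6}$$

Taking $j\in F$ shows that $a_i<b_i$. We may thus define $w_{ij}:=\rho_{ij}(a_i-\pi_j)$.

LEMMA 2. *Conditionally on $(M,a,\pi)$, the probability of a forest $\sigma$ is proportional to $\prod_{i\in X\cup J}w_{i\sigma(i)}$.*

PROOF. Fix a matching $M$ of $X$ and a forest $\sigma$. Suppose the costs satisfy (6) for some $a$ and some $\pi$ that is zero on $F$ and positive elsewhere. Then $M$ is optimal, by the calculation (2) with $u=a$ and $v=-\pi$. Moreover, the length of any path from $i$ to $F$ is $a_i$ plus the sum of its slacks in (6). So $a$ gives the distances and $\sigma$ the shortest paths. Up to a null set, therefore, the pair $(M,\sigma)$ occurs exactly when (6) holds for such an $(a,\pi)$.

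We change variables from the costs $c_{iM(i)}$, $c_{i\sigma(i)}$ to the numbers $a_i$ and $\pi_j$, $j\notin F$. Order the rows so that each follows its successor in the forest. The equations

$$a_i=c_{i\sigma(i)}+\pi_{\sigma(i)},\qquad \pi_{M(i)}=a_i-c_{iM(i)}$$

form a triangular system with diagonal entries $\pm1$, so the Jacobian has absolute value one. Integrating out the other costs gives the joint density of $(M,\sigma,a,\pi)$:

$$\prod_{i\in X}f_{iM(i)}(a_i-\pi_{M(i)})\prod_{i\in X\cup J}\Bigl[f_{i\sigma(i)}(a_i-\pi_{\sigma(i)})\prod_{j\ne M(i),\sigma(i)}Q_{ij}(a_i-\pi_j)\Bigr].$$

The bracket equals $w_{i\sigma(i)}\prod_{j\ne M(i)}Q_{ij}(a_i-\pi_j)$. The domain, given by $a_i<b_i$ and $\pi_j>0$ for $j\notin F$, does not depend on $\sigma$. Hence only the factors $w_{i\sigma(i)}$ depend on $\sigma$. □

The useful feature of these weights is that unassigned columns are never much lighter than others. Since $\pi\ge0$ and $\pi=0$ on $F$, condition (H) gives

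$$w_{ij}\le\varphi\,w_{ij'}\qquad\text{for all } j\in T,\ j'\in F. \tag{7}$$

We use the following theorem of Wilson [15]. Consider a finite Markov chain with an absorbing set $F$ that is reachable from every node. Start with the forest consisting of $F$ alone, and take the other nodes in any fixed order. From each, run the chain until it meets the current forest, erase loops in the order of their creation, and add the remaining path. The resulting spanning forest has probability proportional to the product of the transition probabilities of its arcs.

Put

$$R(k):=\frac{k^2}{\varphi^2n}.$$

THEOREM 2. *Assume (H), and let $X$ and $J$ be fixed as above. Let $N$ be the number of distinct end columns of the $m$ searches from $J$. Then*

$$\mathrm E[m-N]\le\frac{m(m-1)}{2R(k)},$$

*and for every integer $q\ge1$,*

$$\Pr(m-N\ge q)\le4^m\Bigl(\frac{m}{R(k)}\Bigr)^q. \tag{8}$$

PROOF. We prove both bounds conditionally on $(M,a,\pi)$. Almost surely some forest has positive weight, so by (7) all weights $w_{ij'}$ with $j'\in F$ are positive. Consider the chain in which row $i$ picks a column $j\ne M(i)$ with probability proportional to $w_{ij}$ and follows the corresponding arc. By Lemma 2, Wilson's procedure generates $\sigma$. We run it with the rows of $J$ first. No arc enters these rows, so each of them starts a new walk.

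Let $Z_t$ be the set of columns on the first $t-1$ paths, end columns included. Walk $t$ stops when it first picks a column of $Z_t\cup F$. Call it *lost* if that column belongs to $Z_t$. Exactly the lost walks fail to produce a new end column, so there are $m-N$ of them. If $L_t$ is the number of steps of walk $t$, then

$$|Z_t|\le L_1+\dots+L_{t-1}.$$

Suppose a walk is at some row, and let $\eta$ be the probability that it next picks a column of $F$. By (7), each individual column is picked with probability at most $\varphi\eta/k$. This has two consequences, both conditional on the earlier walks.

First, summing over all columns gives $\eta\ge k/(\varphi n)=:2\theta$. So $L_t$ is dominated by a geometric variable with success probability $2\theta$, whence

$$\mathrm E L_t\le\frac{\varphi n}{k},\qquad \mathrm E e^{\theta L_t}\le\frac{2\theta}{e^{-\theta}-1+2\theta}\le2. \tag{9}$$

Second, the probability of picking a column of $Z_t$ is at most $\varphi|Z_t|\eta/k$. Since picking a column of $F$ ends the walk,

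$$\Pr(L_t=\ell\text{ and walk } t\text{ is lost})\le\frac{\varphi|Z_t|}{k}\Pr(L_t=\ell). \tag{10}$$

Summing (10) over $\ell$ and using (9), walk $t$ is lost with probability at most $\varphi\,\mathrm E|Z_t|/k\le(t-1)/R(k)$. Summing over $t$ proves the first bound.

For (8), fix a set $I$ of $q$ walks. The first walk is never lost, so assume $1\notin I$. Then $Z_t\neq\emptyset$ for $t\in I$. Let $L:=L_1+\dots+L_m$, and define

$$Y:=e^{\theta L}\prod_{t\in I}\frac{k}{\varphi|Z_t|}\,\mathbf 1[\text{walk } t\text{ is lost}].$$

By (9) and (10), the factor that each walk contributes to $Y$ has conditional expectation at most 2. Hence $\mathrm EY\le2^m$. If all walks in $I$ are lost, then $|Z_t|\le L$ and the inequality $e^x\ge(ex/q)^q$ give

$$Y\ge e^{\theta L}\Bigl(\frac{k}{\varphi L}\Bigr)^q\ge\Bigl(\frac{e\theta k}{\varphi q}\Bigr)^q=\Bigl(\frac{eR(k)}{2q}\Bigr)^q\ge\Bigl(\frac{R(k)}{m}\Bigr)^q .$$

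By Markov's inequality, this event has probability at most $2^m(m/R(k))^q$. There are at most $2^m$ choices of $I$, which proves (8). □

## 6. *The Number of Synchronizations*

Theorem 2 cannot simply be applied round after round, because the set of rows that lose their collisions depends on the costs. We therefore introduce the rows in predetermined batches, and finish each batch before starting the next. The bound (8) is strong enough to cover all subsets of a batch at once.

```
begin
  M := ∅;  v := 0;  u_i := min{c_ij : j ∈ T} for i ∈ S;  k := n
  while k > 0 do
    begin
      *** open a batch ***
      r := max{1, ⌊R(k)/200⌋}
      J := {n−k+1, ..., n−k+r}
      while J ≠ ∅ do
        begin
          *** path finding phase ***
          search in parallel from every row of J
          *** updating phase ***
          combine the dual vectors of all the searches by (5)
          choose one path for each distinct end column
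          augment along the chosen paths
          delete their starting rows from J
        end
      k := k − r
    end
end
```

The choice among paths with the same end column is arbitrary and may depend on all the costs. Logarithms below are to base 2.

THEOREM 3. *Under (H), the algorithm almost surely finds an optimal assignment, and:*

(i) *the expected number of rounds is $O(\varphi\sqrt n)$;*

(ii) *the expected number of searches is at most $12n$;*

(iii) *for $0<\varepsilon<1$, the expected number of rounds until at most $\varepsilon n$ rows are unassigned is at most $800\varphi^2\varepsilon^{-1}(1+\log^2n)$.*

PROOF. By Corollaries 1 and 2, every round produces a state with at least one more pair. The state is normal, since no search increases $v$ or changes it on an unassigned column. This proves correctness.

*One batch.* A batch with $r=1$ takes one round and one search. Consider a batch $D$ of size $r\ge2$, opened with $k$ unassigned columns, and write $R=R(k)$. Then

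$$R/400\le r\le R/200\le k/200 .$$

For $J\subseteq D$ with $|J|=m\ge1$, let $X_J$ consist of $D\setminus J$ and the rows of all earlier batches. Call $J$ *bad* if the searches from $J$, relative to the cheapest matching of $X_J$, have fewer than

$$\tau_m:=\frac{m}{\log(R/m)}$$

distinct end columns. Note that $\tau_m<m$. The set $X_J$ leaves at least $k/2$ columns unassigned, and $R(k/2)=R/4$. For a fixed $J$, apply (8) with $q=\lceil m-\tau_m\rceil$. Since $4m/R<1$ and $(R/m)^{\tau_m}=2^m$,

$$\Pr(J\text{ is bad})\le4^m\Bigl(\frac{4m}{R}\Bigr)^{m-\tau_m}\le\Bigl(\frac{32m}{R}\Bigr)^m .$$

The batch has at most $(er/m)^m$ subsets of size $m$. Thus

$$\Pr(\text{some } J\subseteq D\text{ of size } m\text{ is bad})\le\Bigl(\frac{32er}{R}\Bigr)^m\le2^{-m}. \tag{11}$$

Whenever the algorithm searches from a set $J$, its current matching is the cheapest matching of $X_J$, by (2). Each size of $J$ occurs at most once in the batch. By (11), the expected number of rounds with a bad $J$ is at most $\sum_m2^{-m}\le1$. The expected number of searches in those rounds is at most $\sum_m m2^{-m}\le2$.

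Any other round reduces $|J|$ from $m$ to some $m'\le m-\tau_m$, so that

$$\sum_{i=m'+1}^{m}\log\frac Ri\ge m,\qquad\sum_{i=m'+1}^{m}\frac1i\log\frac Ri\ge1 .$$

The ranges of summation for different rounds are disjoint. Together these rounds therefore use at most

$$\sum_{i=1}^r\log\frac Ri\le r\log\frac{eR}{r}\le11r$$

searches, and there are at most $(1+\ln r)\log R\le\log^2R$ of them.

In expectation, then, the batch takes at most $11r+2\le12r$ searches and at most $1+\log^2R$ rounds. Summing the first bound over all batches proves (ii).

*The number of batches.* Put $K:=20\varphi\sqrt n$. Every batch has $r\ge k^2/K^2$. Hence, from one batch to the next, $1/k$ increases by at least $r/k^2\ge1/K^2$. For $0<\kappa\le n$, the number of batches opened with $k\ge\kappa$ is thus at most

$$1+K^2/\kappa\le2K^2/\kappa. \tag{12}$$

Taking $\kappa=\varepsilon n$ and using $R(k)\le n$ proves (iii).

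Batches opened with $k<K$ consist of single rows and take fewer than $K$ rounds in all. For $\ell\ge0$, (12) shows that at most $2K/2^\ell$ batches are opened with $2^\ell K\le k<2^{\ell+1}K$. Each of them has $R(k)<1600\cdot4^\ell<2^{2\ell+11}$. The expected number of rounds is therefore at most

$$K+\sum_{\ell\ge0}\frac{2K}{2^\ell}\bigl(1+(2\ell+11)^2\bigr)=O(K),$$

which proves (i). □

With $p$ processors, a round of $m$ searches takes $\lceil m/p\rceil$ consecutive searches. This gives the following.

COROLLARY 3. *Under (H), $p$ processors solve the assignment problem with an expected $12n/p+O(\varphi\sqrt n)$ consecutive searches.*

The sequential method performs $n$ searches. Measured in searches, the speedup is thus linear for $p$ up to order $\sqrt n/\varphi$. This is not a statement about running time, since late searches tend to cost more than early ones.

The guaranteed number of simultaneous augmentations falls like $k^2/n$. This agrees qualitatively with the loss of speedup reported in [1] for the last one percent of the assignments. We have not proved a matching lower bound, and we do not know whether another schedule needs $o(\sqrt n)$ rounds.

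## REFERENCES

1. BALAS, E., MILLER, D., PEKNY, J., AND TOTH, P. A parallel shortest augmenting path algorithm for the assignment problem. *J. ACM 38* (1991), 985–1004.
2. BELL, T., AND FRIEZE, A. Solving a random asymmetric TSP exactly in quasi-polynomial time w.h.p. arXiv:2308.02946, 2023.
3. BERTSEKAS, D. P., AND CASTAÑÓN, D. A. Parallel asynchronous Hungarian methods for the assignment problem. *ORSA J. Comput. 5* (1993), 261–274.
4. CHATTERJEE, A., GHOSH, S., GURJAR, R., RAJ, R., AND THIERAUF, T. Bipartite matching is in NC. ECCC Report TR26-100, 2026.
5. DEMANGE, G., AND GALE, D. The strategy structure of two-sided matching markets. *Econometrica 53* (1985), 873–888.
6. DYER, M. E., FRIEZE, A. M., AND MCDIARMID, C. J. H. On linear programs with random costs. *Math. Prog. 35* (1986), 3–16.
7. EDMONDS, J., AND KARP, R. M. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM 19* (1972), 248–264.
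8. GABOW, H. N., AND TARJAN, R. E. Faster scaling algorithms for network problems. *SIAM J. Comput. 18* (1989), 1013–1036.
9. GOLDBERG, A. V., PLOTKIN, S. A., AND VAIDYA, P. M. Sublinear-time parallel algorithms for matching and related problems. *J. Algorithms 14* (1993), 180–213.
10. KNUTH, D. E. *Mariages Stables*. Presses de l'Université de Montréal, Montréal, 1976.
11. MORDANT, G. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.
12. MULMULEY, K., VAZIRANI, U. V., AND VAZIRANI, V. V. Matching is as easy as matrix inversion. *Combinatorica 7* (1987), 105–113.
13. SHAPLEY, L. S., AND SHUBIK, M. The assignment game I: The core. *Int. J. Game Theory 1* (1971), 111–130.
14. TOMIZAWA, N. On some techniques useful for solution of transportation network problems. *Networks 1* (1971), 173–194.
15. WILSON, D. B. Generating random spanning trees more quickly than the cover time. In *Proceedings of the 28th ACM Symposium on Theory of Computing*. ACM, New York, 1996, pp. 296–303.
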